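\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Empirical Orlicz norms of ergodic time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Orlicz norm of a centered time series is the largest Orlicz norm of a weighted sum of its terms, over weights of Euclidean length one.
We study its estimation from a single trajectory of a stationary ergodic process with finite mean, without mixing conditions.
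For Orlicz functions $\psi$ of Gaussian growth, the empirical Orlicz norm, maximized over linear filters of slowly growing length, asymptotically recovers it up to an explicit factor.
For a suitable $\psi$ this factor is one, and the estimator converges almost surely to the sub-Gaussian parameter of the whole process, finite or not.
For the usual sub-Gaussian norm the factor is $2/\sqrt3$, and no estimator does better on the class of ergodic processes.
If $\log\psi(x)=o(x^2)$, as for $L_p$ and sub-exponential norms, no estimator achieves a finite factor.
The same boundary governs inference.
On the class of ergodic processes with finite Orlicz norm, pointwise asymptotically valid confidence intervals for the mean of length $O_P(n^{-1/2})$ exist if and only if $\limsup_{x\to\infty}x^{-2}\log\psi(x)>0$.
\end{abstract}

\section{Motivation}

Let $\psi:[0,\infty)\to[0,\infty)$ be an Orlicz function, that is, a nonzero convex function with $\psi(0)=0$.
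The Orlicz norm of a random variable $\xi$ and the empirical Orlicz norm of a data vector are
\[
\|\xi\|_\psi=\inf\Big\{s>0:\E\psi\big(\tfrac{|\xi|}{s}\big)\le1\Big\},\qquad
\widehat\sigma_\psi(z_1,\dots,z_N)=\inf\Big\{s>0:\frac1N\sum_{i=1}^N\psi\big(\tfrac{|z_i|}{s}\big)\le1\Big\}.
\]
\citet{mies} proved that, for an iid sample, the second converges almost surely to the first whenever the first is finite.
The tail constants that appear in the assumptions of many statistical procedures can thus be estimated from independent data.

For dependent data, the marginal distribution does not control sums.
The corresponding assumption on a centered sequence $X=(X_t)_{t\in\Z}$ concerns all linear statistics $\ip aX=\sum_ta_tX_t$, where $a$ has finite support and Euclidean norm $|a|$.
It is expressed by the \emph{Orlicz norm} or the \emph{sub-Gaussian parameter} of the process,
\[
\sigma_\psi(X)=\sup_{|a|=1}\|\ip aX\|_\psi,\qquad
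\tau(X)=\inf\big\{s\ge0:\E e^{\ip aX}\le e^{s^2|a|^2/2}\text{ for all }a\big\}.
\]
We define $\tau(\xi)$ for a single random variable in the same way.
For $\psi(x)=x^2$ and stationary $X$, finiteness of $\sigma_\psi(X)$ means that $X$ has a bounded spectral density.
For $\psi_2(x)=e^{x^2}-1$, \citet[Thm.~2.8]{km} bound $\sigma_{\psi_2}(X)$ by physical dependence measures.
Their multiscale tests are valid above a threshold that depends on such a constant, and they note that a calibration which uses the constant is infeasible because it is unknown.

We ask whether these constants can be learned from one trajectory under no assumption other than stationarity, ergodicity and their own finiteness.
Unlike in the iid case, the answer depends on $\psi$.
It is decided by
\[
\kappa=\limsup_{x\to\infty}\frac{\log\psi(x)}{x^2}\in[0,\infty],
\]
and we say that $\psi$ has \emph{Gaussian growth} if $0<\kappa<\infty$.
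The parameter $\tau(X)$ has a strongly consistent estimator, which is an empirical Orlicz norm.
The norm $\sigma_{\psi_2}(X)$ can be estimated up to the factor $2/\sqrt3$ and no better.
If $\kappa=0$, then $\sigma_\psi(X)$ cannot be estimated up to any factor.
Its finiteness does not even permit confidence intervals for the mean of length $O_P(n^{-1/2})$, although the sample mean converges at that rate.
Consistency and coverage are pointwise throughout, since uniform consistency already fails for iid data \citep{mies}.

For iid samples, \citet{lxx} estimate the sub-Gaussian parameter from the empirical moment generating function and obtain nearly minimax rates.
For ergodic processes, the closest results are those of \citet{kl}, who estimate the sums of the $\alpha$- and $\beta$-mixing coefficients, and \citet{yao}, who treats $\phi$-mixing.
Finiteness of those sums gives a rate in the ergodic theorem.
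Finiteness of $\tau(X)$ implies neither mixing nor any such rate for nonlinear functions of the data.
We show that it nevertheless gives a one-sided bound on empirical moment generating functions, and that this suffices.
The role of the ergodic decomposition in our lower bounds is familiar from the testing criterion of \citet{ryabko} for finite alphabets.
Defeating an estimator at successive sample sizes is a standard scheme, see \citet{gmy} and \citet{ow}.

\section{Law of large numbers}

Let $\mathcal E$ be the class of stationary ergodic sequences with $\E|X_0|<\infty$ and $\E X_0=0$.
Write $g$ for a standard Gaussian variable, and set
\[
c_\psi=\sqrt{2\kappa},\qquad C_\psi=\sup\{\|\xi\|_\psi:\tau(\xi)\le1\}.
\]
If $\kappa<\infty$, then $c_\psi\le\|g\|_\psi\le C_\psi<\infty$, see Lemma~\ref{lem:compact}.
These constants relate the two quantities of interest.

\begin{proposition}\label{prop:compare}
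Let $X\in\mathcal E$. If $0<\kappa<\infty$, then
\[
c_\psi\,\tau(X)\le\sigma_\psi(X)\le C_\psi\,\tau(X).
\]
If $\kappa=\infty$, then $\sigma_\psi(X)=\infty$ unless $X=0$.
\end{proposition}

To estimate $\sigma_\psi(X)$, we pass the data through linear filters of length $m$ and keep the largest empirical Orlicz norm.
For $y\in\R^n$, let
\[
\widehat\sigma_{\psi,m}(y)=\max_{a\in\R^m,\ |a|=1}\ \widehat\sigma_\psi\Big(\sum_{i=1}^ma_iy_{t+i}\ :\ t=0,\dots,n-m\Big).
\]
We observe $Y_t=\theta+X_t$, $t=1,\dots,n$, with unknown $\theta\in\R$, and put
\[
\widehat\sigma_\psi^{(n)}=\widehat\sigma_{\psi,m_n}(Y_1-\bar Y_n,\dots,Y_n-\bar Y_n).
\]
Unless stated otherwise, the filter lengths are deterministic and satisfy
\begin{equation}\label{eq:window}
m_n\to\infty,\qquad m_n=o(\log n).
\end{equation}
The function of $a$ being maximized is a seminorm.
Hence a net of $(3/\varepsilon)^{m_n}=n^{o(1)}$ filters gives the maximum up to a factor $1-\varepsilon$, for any fixed $\varepsilon\in(0,1)$.

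\begin{theorem}[Law of large numbers]\label{thm:lln}
Let $0<\kappa<\infty$ and assume \eqref{eq:window}. For every $X\in\mathcal E$, almost surely,
\begin{equation}\label{eq:lln}
\sigma_\psi(X)\le\liminf_{n\to\infty}\widehat\sigma_\psi^{(n)}\le\limsup_{n\to\infty}\widehat\sigma_\psi^{(n)}\le C_\psi\,\tau(X)\le\frac{C_\psi}{c_\psi}\,\sigma_\psi(X).
\end{equation}
\end{theorem}

\begin{example}[Sub-Gaussian norm]
For $\psi_2$ we have $c_{\psi_2}=\sqrt2$.
If $\tau(\xi)\le1$, $s^2>2$, and $g$ is independent of $\xi$, then
$\E e^{\xi^2/s^2}=\E e^{\sqrt2g\xi/s}\le\E e^{g^2/s^2}$.
Hence $C_{\psi_2}=\|g\|_{\psi_2}=\sqrt{8/3}$, as in \citet{lz}, and the factor in \eqref{eq:lln} is $2/\sqrt3\approx1.155$.
\end{example}

\begin{example}[An Orlicz function with factor one]
Following the method of mixtures \citep{robbins}, define
\[
\psi_*(x)=\int_0^\infty\big(\cosh(\lambda x)-1\big)\,e^{-\lambda^2/2}\,e^{-\lambda}\,d\lambda .
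\]
Then $\frac12e^{x^2/2-x-3/2}-1\le\psi_*(x)\le e^{x^2/2}$, where the lower bound comes from $\lambda\in[x,x+1]$.
Thus $c_{\psi_*}=1$.
If $\tau(\xi)\le1$, then $\E\psi_*(|\xi|)\le\int_0^\infty e^{-\lambda}d\lambda=1$, so that $C_{\psi_*}=1$ as well.
Proposition~\ref{prop:compare} gives $\sigma_{\psi_*}(X)=\tau(X)$ on $\mathcal E$, and Theorem~\ref{thm:lln} takes the following form.
\end{example}

\begin{theorem}[Sub-Gaussian parameter]\label{thm:tau}
Assume \eqref{eq:window} and let $\widehat\tau_n=\widehat\sigma_{\psi_*}^{(n)}$. For every $X\in\mathcal E$,
\[
\widehat\tau_n\to\tau(X)\in[0,\infty]\qquad\text{almost surely.}
\]
\end{theorem}

The limit is finite for bounded martingale differences, for Gaussian processes with bounded spectral density, and for the stationary processes for which the bound in \citet[Thm.~2.8]{km} is finite.
It is also finite for $X_t=s_tg_t$, where the $g_t$ are iid standard Gaussian and $(s_t)$ is an independent bounded ergodic volatility process with arbitrarily long memory.

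The upper bound in \eqref{eq:lln} is uniform, and it does not need stationarity.

\begin{proposition}\label{prop:uniform}
Let $\kappa<\infty$ and $\varepsilon>0$.
There are $c,C>0$, depending only on $\psi$ and $\varepsilon$, such that for every sequence $X$ with $\tau(X)\le1$ and every $n_0\geq 1$,
\[
P\big(\widehat\sigma_{\psi,m}(Y_1-\bar Y_n,\dots,Y_n-\bar Y_n)>C_\psi+\varepsilon\text{ for some }n\ge n_0,\ m\le c\log n\big)\le Cn_0^{-c}.
\]
The same holds for $\widehat\sigma_{\psi,m}(X_1,\dots,X_n)$.
\end{proposition}

This allows one to check an assumption $\tau(X)\le s$ against data.
The test that rejects when $\widehat\tau_n>(1+\varepsilon)s$ has type I error $O(n^{-c})$, uniformly over all forms of dependence.
Almost surely, it eventually rejects for every $X\in\mathcal E$ with $\tau(X)>(1+\varepsilon)s$.

For consistency of $\widehat\tau_n$, the condition $m_n=o(\log n)$ cannot be relaxed to $m_n=O(\log n)$.

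\begin{proposition}\label{prop:window}
Let the $X_t$ be iid standard Gaussian and $m_n=\lceil u\log n\rceil$ for some $u>0$.
Then $P(\widehat\tau_n>1+\varepsilon)\to1$ for some $\varepsilon>0$.
\end{proposition}

We now turn to the regression model $Y=\mu+(X_1,\dots,X_n)$, with a signal $\mu\in\R^n$ that may change with $n$.
For iid errors, the difference-based estimator of \citet{mies} converges to $\|X_2-X_1\|_\psi$, which only bounds the norm of the noise from above.
This loss can be avoided, also under dependence, given a pilot estimator $\widehat\mu$ with a known rate, however slow.
Define
\[
\widehat\sigma^{(n)}_{\psi,\mathrm{reg}}=\min\big\{\widehat\sigma_{\psi,m_n}(Y-\nu):\nu\in\R^n,\ |\nu-\widehat\mu|\le r_n\sqrt n\big\}.
\]

\begin{theorem}\label{thm:reg}
Let $0<\kappa<\infty$ and $X\in\mathcal E$, and assume \eqref{eq:window}.
Suppose that $r_n\to0$ and that, almost surely, $|\widehat\mu-\mu|\le r_n\sqrt n$ for all large $n$.
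Then \eqref{eq:lln} holds for $\widehat\sigma^{(n)}_{\psi,\mathrm{reg}}$.
In particular, $\widehat\sigma^{(n)}_{\psi_*,\mathrm{reg}}\to\tau(X)$ almost surely.
\end{theorem}

\begin{example}[Least squares]
Let $\tau(X)<\infty$, and let $\widehat\mu=\Pi Y$ for a deterministic orthogonal projection $\Pi$ of rank $d_n=o(n)$.
Suppose that $|\mu-\Pi\mu|\le b_n\sqrt n$ for large $n$, with known $b_n\to0$.
By \eqref{eq:square} below and the Borel--Cantelli lemma, the projected noise has squared length $O(d_n+\log n)$ almost surely.
We may therefore take $r_n=b_n+((d_n+\log n)/n)^{1/4}$.
This covers linear regression with any fixed design of rank $o(n)$.
With averages over blocks of length $\lceil\sqrt n\rceil$ and $b_n=1/\log n$, it covers $\mu_t=f(t/n)$ for every $f$ that is H\"older continuous or of bounded variation.
\end{example}

\section{Lower bounds and confidence intervals}

The factor $2/\sqrt3$ cannot be removed by changing the estimator.
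Our counterexamples are two-sided \emph{Bernoulli shifts}, that is, processes $X_t=F((\epsilon_{t+i})_{i\in\Z})$ with measurable $F$ and iid seeds $\epsilon_i$.
Such processes are stationary and ergodic.

\begin{theorem}[Optimal factor]\label{thm:factor}
Let $\kappa<\infty$, and let $\widetilde\sigma_n=\widetilde\sigma_n(X_1,\dots,X_n)$ be any estimators.
Suppose that $P(\widetilde\sigma_n>s)\to1$ for every $X\in\mathcal E$ with $\tau(X)<\infty$ and every $s<\sigma_\psi(X)$.
Then, for every $0<A<\|g\|_\psi/c_\psi$, there is a centered Bernoulli shift $X$ with $0<\tau(X)<\infty$ and
\[
\limsup_{n\to\infty}P\big(\widetilde\sigma_n>A\,\sigma_\psi(X)\big)=1 .
\]
If $\kappa=0$, this holds for every $A>0$.
\end{theorem}

For $\psi$ of Gaussian growth, the best factor achievable by any estimator thus lies between $\|g\|_\psi/c_\psi$ and $C_\psi/c_\psi$.
The bounds agree whenever the Gaussian law attains $C_\psi$, and then the empirical Orlicz norm is optimal.
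In particular, the best factor for $\psi_2$ is exactly $2/\sqrt3$.
We do not determine it when $\|g\|_\psi<C_\psi$.
For $\psi(x)=x^p$, and for $\psi(x)=e^{x^\alpha}-1$ with $1\le\alpha<2$, no finite factor is achievable.

The reason is that a trajectory can stay in one regime for a very long time.
Each regime may have a filter with large output, while any given filter has large output in only a small fraction of the regimes.
The data reveal the norm of the current regime, whereas $\sigma_\psi(X)$ averages over all of them.
Only an Orlicz function of at least Gaussian growth remains sensitive to arbitrarily rare regimes.

Inference does not always require estimating the nuisance parameter.
Self-normalization, for instance, avoids it when an invariance principle holds \citep{shao}.
The next theorem shows that no such method exists under an Orlicz bound with $\kappa=0$.
It also shows that sub-Gaussian partial sums are not enough.
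To state this, let
\[
\tau_0(X)=\sup_{n\ge1}\tau\big((X_1+\dots+X_n)/\sqrt n\big)\le\tau(X).
\]
We call intervals $I_n=I_n(Y_1,\dots,Y_n)$ \emph{valid at level $\beta$} on a class of processes if $\liminf_nP(\theta\in I_n)\ge\beta$ for every $\theta\in\R$ and every $X$ in the class.
Their length is denoted by $|I_n|$.

\begin{theorem}[Confidence intervals]\label{thm:ci}
Let $\beta\in(0,1)$.
\begin{enumerate}
\item[(i)] Assume \eqref{eq:window} and put $z=\sqrt{2\log(2/(1-\beta))}$.
The closed intervals $I_n=\bar Y_n\pm z\,\widehat\tau_n/\sqrt n$ are valid at level $\beta$ on $\{X\in\mathcal E:\tau(X)<\infty\}$, and $\sqrt n|I_n|\to2z\,\tau(X)$ almost surely.
\item[(ii)] Let $\kappa=0$, and let $I_n$ be any intervals that are valid at level $\beta$ on $\{X\in\mathcal E:\tau(X)<\infty\}$.
Then there are $\theta\in\R$ and a centered Bernoulli shift $X$ with $\sigma_\psi(X)<\infty$ and $\tau_0(X)<\infty$ for which $\sqrt n|I_n|$ is not bounded in probability.
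\end{enumerate}
Consequently, intervals that are valid at level $\beta$ on $\{X\in\mathcal E:\sigma_\psi(X)<\infty\}$, and have length $O_P(n^{-1/2})$ for each $\theta$ and each $X$ in this class, exist if and only if $\kappa>0$.
\end{theorem}

The impossibility results of \citet{bs} and \citet{poetscher} concern guarantees that are uniform over a class.
Part (ii) rules out pointwise guarantees.
For example, no such intervals exist for all ergodic processes with bounded spectral density.

\begin{example}[Data-driven tail bounds]
Let $X\in\mathcal E$ with $0<\tau(X)<\infty$, and let $\varepsilon>0$.
By Theorem~\ref{thm:tau} and Chernoff's bound, almost surely for all large $n$,
\[
\sup_{|a|=1}P(\ip aX>x)\le\exp\Big(-\frac{x^2}{2(1+\varepsilon)^2\,\widehat\tau_n^2}\Big)\qquad\text{for all }x>0 .
\]
Neither $x$ nor the length of $a$ is restricted by the sample size.
The exponent is optimal up to $\varepsilon$.
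Indeed, by Lemma~\ref{lem:tail}, a bound $Ke^{-x^2/(2s^2)}$ on the left-hand side forces $s\ge\tau(X)$, whatever the constant $K$.
The increments of the interpolated partial sum process are linear statistics, so the sub-Gaussian tail condition of \citet{km} holds with constant $\sqrt2\,\tau(X)$.
Hence $(1+\varepsilon)\sqrt2\,\widehat\tau_n$ is eventually an admissible value for the threshold in their multiscale limit theorem.
\end{example}

\section*{Proofs}

We write $v(X)=\sup_{|a|=1}\E\ip aX^2$, so that $v(X)\le\tau(X)^2$.
A \emph{white noise} is an iid standard Gaussian sequence.
If $\tau(X)\le1$, $0<u<1$, and $\Pi$ is an orthogonal projection of rank $d$ acting on finitely many coordinates, then an independent white noise $G$ gives the standard bound
\begin{equation}\label{eq:square}
\E e^{u|\Pi X|^2/2}=\E e^{\sqrt u\ip{\Pi G}{X}}\le\E e^{u|\Pi G|^2/2}=(1-u)^{-d/2}.
\end{equation}

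\subsection*{Proof: Comparison of the constants (Proposition \ref{prop:compare})}

\begin{lemma}\label{lem:compact}
Let $\kappa<\infty$. Then $c_\psi\le\|g\|_\psi\le C_\psi<\infty$.
Moreover, for every $\varepsilon>0$ there is $\delta\in(0,1]$ with the following properties.
\begin{enumerate}
\item[(i)] If $\E e^{\lambda\xi}\le(1+\delta)e^{(1+\delta)\lambda^2/2}$ for all $\lambda\in\R$, then $\|\xi\|_\psi\le C_\psi+\varepsilon$.
\item[(ii)] If $\tau(\xi)\le1$ and $\E\xi^2\le\delta$, then $\|\xi\|_\psi\le c_\psi+\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $s>\|g\|_\psi$, then $\psi(x)P(|g|>sx)\le1$ for all $x$, and so $\kappa\le s^2/2$.
This gives $c_\psi\le\|g\|_\psi$.
The bound $\|g\|_\psi\le C_\psi$ holds by definition.

Now let $s>c_\psi$, and choose $\kappa/s^2<w<w'<1/2$.
There is a constant $K$ with $\psi(|x|/s)\le Ke^{wx^2}$ for all $x$.
If $\xi$ satisfies the hypothesis of (i) and $2w'(1+\delta)<1$, then integration over $\lambda\sim\mathcal N(0,2w')$ yields
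\begin{equation}\label{eq:ui}
\E e^{w'\xi^2}\le(1+\delta)\big(1-2w'(1+\delta)\big)^{-1/2}.
\end{equation}
Taking $\delta=0$, we see that $\E\psi(|\xi|/s)$ is bounded over $\tau(\xi)\le1$.
Convexity of $\psi$ then gives $C_\psi<\infty$.

Let $\xi_k$ satisfy the hypothesis of (i) with $\delta_k\to0$.
By \eqref{eq:ui}, a subsequence converges in distribution to some $\xi$, and $\tau(\xi)\le1$ by Fatou's lemma.
Take any $s>\max(c_\psi,\|\xi\|_\psi)$.
By \eqref{eq:ui}, the variables $\psi(|\xi_k|/s)$ with large $k$ are uniformly integrable.
Along the subsequence, therefore,
$\E\psi(|\xi_k|/s)\to\E\psi(|\xi|/s)\le\|\xi\|_\psi/s<1$, and hence
\[
\limsup_k\|\xi_k\|_\psi\le\max(c_\psi,\|\xi\|_\psi).
\]
The right-hand side is at most $C_\psi$, and it equals $c_\psi$ if $\E\xi_k^2\to0$.
Both (i) and (ii) follow by contradiction.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $X\in\mathcal E$, and put $\bar F(x)=\sup_{|a|=1}P(\ip aX>x)$.
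Suppose that $\bar F(x_k)\le e^{-wx_k^2}$ for some $w>0$ and some sequence $x_k\to\infty$.
Then $\tau(X)^2\le1/(2w)$.
\end{lemma}

\begin{proof}
Fix a finitely supported unit vector $b$, and let $\xi_t=\sum_ib_iX_{t+i}$.
Let $t_1,\dots,t_r$ be iid uniform on $\{1,\dots,L\}$ and independent of $X$.
As $L\to\infty$, the ergodic theorem shows that $(\xi_{t_1},\dots,\xi_{t_r})$ converges in distribution to independent copies $(\xi_1',\dots,\xi_r')$ of $\xi_0$.
With probability tending to one, the $r$ shifts of $b$ have disjoint supports.
In that case $r^{-1/2}\sum_i\xi_{t_i}=\ip aX$ for a unit vector $a$ that depends only on $t_1,\dots,t_r$.
The portmanteau theorem gives
\[
P(\xi_1'+\dots+\xi_r'>x\sqrt r)\le\bar F(x)\qquad\text{for all }r\ge1,\ x>0 .
\]
Let $\Lambda(\lambda)=\log\E e^{\lambda\xi_0}$, and let $\Lambda^*$ be its convex conjugate.
For $0<y'<y$, put $r_k=\lceil x_k^2/y'^2\rceil$, so that $r_ky'\ge x_k\sqrt{r_k}$.
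The lower bound in Cram\'er's theorem on $\R$, which needs no moment condition \citep[Thm.~2.2.3]{dz}, gives
\[
-\Lambda^*(y)\le\liminf_{k\to\infty}\frac1{r_k}\log P(\xi_1'+\dots+\xi'_{r_k}>r_ky')\le-wy'^2 .
\]
Let $y'\uparrow y$, and repeat the argument for $-b$.
Since also $\Lambda^*(0)\ge0$, we obtain $\Lambda^*(y)\ge wy^2$ for all $y\in\R$.
The function $\Lambda$ is proper, convex and lower semicontinuous.
Hence $\Lambda(\lambda)=\sup_y(\lambda y-\Lambda^*(y))\le\lambda^2/(4w)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:compare}]
The upper bound holds by the definition of $C_\psi$.
For the lower bound, we may assume $\sigma_\psi(X)=1$ by scaling.
Markov's inequality gives $\bar F(x)\le1/\psi(x)$, so Lemma~\ref{lem:tail} applies with every $0<w<\kappa$.
Thus $\tau(X)\le1/c_\psi$.
For $\kappa=\infty$ this would force $X=0$, so $\sigma_\psi(X)$ is either zero or infinite.
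\end{proof}

\subsection*{Proof: Law of large numbers (Theorem \ref{thm:lln}, Propositions \ref{prop:uniform} and \ref{prop:window})}

Given $n$ and $m$, write $N=n-m+1$ and $x_t=(X_{t+1},\dots,X_{t+m})$.
The main step shows that the empirical distribution of these windows inherits sub-Gaussianity, whatever the dependence.
It uses the observation that Chernoff bounds need only upper bounds on the expectations of products \citep{ps,ik}.

\begin{lemma}\label{lem:key}
For every $\delta\in(0,1]$ there are $c,C>0$ such that the following holds for every sequence $X$ with $\tau(X)\le1$ and every $n_0\ge1$.
With probability at least $1-Cn_0^{-c}$, for all $n\ge n_0$, $m\le c\log n$ and $b\in\R^m$,
\[
\frac1N\sum_{t=0}^{N-1}e^{\ip b{x_t}}\le(1+\delta)\,e^{(1+\delta)|b|^2/2}.
\]
\end{lemma}

\begin{proof}
Put $s=1+\delta$ and
\[
W_t(b)=e^{\ip b{x_t}-s|b|^2/2},\qquad U_t=\sup_bW_t(b)=e^{|x_t|^2/(2s)} .
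\]
We have to bound the average of the $W_t(b)$ by $1+\delta$.
Fix $k\ge3$, and consider all $2^k\le n<2^{k+1}$ and $m\le c_1k$, where $c_1\in(0,1]$ is chosen below.
Then $N\ge2^{k-1}$.
We split the windows according to whether $U_t$ exceeds $H=2^{k/2}$.

\emph{Large windows.}
Apply \eqref{eq:square} with $u=(1+\delta/2)/s<1$.
If $c_1$ is small enough, depending only on $\delta$, then
\[
\E\big[U_t\one\{U_t>H\}\big]\le H^{-\delta/2}\,\E U_t^{1+\delta/2}\le2^{-k\delta/4}(1-u)^{-m/2}\le2^{-k\delta/8}.
\]
By Markov's inequality and a union bound over $m$, outside an event of probability $8k\delta^{-1}2^{-k\delta/8}$ we have
\[
\sum_{0\le t<2^{k+1}}U_t\one\{U_t>H\}\le\delta\,2^{k-2}\qquad\text{for all }m\le c_1k .
\]
The large windows then contribute at most $\delta/2$ to the average, for all $n$, $m$ and $b$ under consideration.

\emph{The other windows, for fixed $b$.}
Let $V_t(b)=W_t(b)\one\{U_t\le H\}\in[0,H]$.
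Choose $\rho>0$ with $e^\rho(1+\rho)^2\le1+\delta/2$, and put $\eta=\rho/H$.
Let $\mathcal R\subset\{0,\dots,N-1\}$ be a residue class modulo $m$.
Then $|\mathcal R|\ge\lfloor N/m\rfloor\ge2^{k-2}/k$, and the windows indexed by $\mathcal R$ are disjoint.
For $S\subset\mathcal R$, the sum $\sum_{t\in S}\ip b{x_t}$ is therefore a linear statistic whose weights have squared norm $|S||b|^2$.
Hence $\E\prod_{t\in S}V_t(b)\le1$, and
\[
\E\prod_{t\in\mathcal R}\big(1+\eta V_t(b)\big)=\sum_{S\subset\mathcal R}\eta^{|S|}\,\E\prod_{t\in S}V_t(b)\le(1+\eta)^{|\mathcal R|}\le e^{\eta|\mathcal R|}.
\]
Since $\log(1+\eta V_t(b))\ge\eta V_t(b)/(1+\rho)$, Markov's inequality gives
\begin{equation}\label{eq:chernoff}
P\Big(\sum_{t\in\mathcal R}V_t(b)>(1+\rho)^2|\mathcal R|\Big)\le e^{-\rho\eta|\mathcal R|}\le\exp\big(-\rho^22^{k/2-2}/k\big).
\end{equation}

\emph{Uniformity in $b$.}
If $U_t\le H$, then $|x_t|\le r:=\sqrt{2k}$.
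For $|b|\ge2r$, this implies $V_t(b)\le1$.
On the ball $|b|\le2r$, it implies that $\log W_t(b)$ is $5r$-Lipschitz in $b$.
This ball has a $\rho/(5r)$-net with at most $(1+40k/\rho)^k$ points.
Apply \eqref{eq:chernoff} to all $n$, $m$, residue classes and net points.
Outside an event of probability
\[
2^kk^2(1+40k/\rho)^k\exp\big(-\rho^22^{k/2-2}/k\big),
\]
the average of the $V_t(b)$ is at most $e^\rho(1+\rho)^2\le1+\delta/2$ for all $n$, $m$ and $b$.

Finally, $\log n\le k$ in the range considered.
Summing the two exceptional probabilities over $k\ge\lfloor\log_2n_0\rfloor$ proves the lemma with $c=\min(c_1,\delta/16)$.
Small values of $n_0$ are absorbed into $C$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:uniform}]
Take $\delta$ from Lemma~\ref{lem:compact} for $\varepsilon/2$.
On the event of Lemma~\ref{lem:key}, the empirical distribution of $\ip a{x_0},\dots,\ip a{x_{N-1}}$ satisfies the hypothesis of Lemma~\ref{lem:compact}(i) for every unit vector $a$.
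Thus $\widehat\sigma_{\psi,m}(X_1,\dots,X_n)\le C_\psi+\varepsilon/2$.
Since $\widehat\sigma_{\psi,m}$ is a seminorm, subtracting the sample mean changes it by at most $|\bar X_n|\sqrt m\,\|1\|_\psi$.
The claim follows because $P(|\bar X_n|>n^{-1/4})\le2e^{-\sqrt n/2}$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $X\in\mathcal E$ and assume \eqref{eq:window}.
Almost surely, for all sequences of vectors $d^{(n)}\in\R^n$ with $|d^{(n)}|=o(\sqrt n)$,
\[
\liminf_{n\to\infty}\widehat\sigma_{\psi,m_n}\big((X_1,\dots,X_n)+d^{(n)}\big)\ge\sigma_\psi(X).
\]
\end{lemma}

\begin{proof}
Let $0<s<\sigma_\psi(X)$ be rational.
By stationarity and monotone convergence, there are a unit vector $a$ supported on some $\{1,\dots,\ell\}$ and a number $K$ such that $\E\varphi(\ip aX)>1$, where $\varphi(x)=\min(\psi(|x|/s),K)$.
For large $n$ we have $m_n\ge\ell$, so $a$ is an admissible filter.
By the ergodic theorem, the average of $\varphi(\ip a{x_t})$ converges to $\E\varphi(\ip aX)$ almost surely.
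Adding $d^{(n)}$ changes this average by at most $\mathrm{Lip}(\varphi)\sqrt{\ell/N}\,|d^{(n)}|\to0$.
Hence the estimator is at least $s$ for all large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lln}]
The first inequality is Lemma~\ref{lem:lower} with $d^{(n)}=-\bar X_n(1,\dots,1)$, since $\bar X_n\to0$ almost surely.
The bound $\limsup_n\widehat\sigma_\psi^{(n)}\le C_\psi\tau(X)$ is trivial if $\tau(X)\in\{0,\infty\}$.
Otherwise it follows from Proposition~\ref{prop:uniform} applied to $X/\tau(X)$, with $n_0\to\infty$ and then $\varepsilon\to0$.
The last inequality is Proposition~\ref{prop:compare}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:window}]
Let $w=\min(u,1)$, and consider $\lfloor n/m_n\rfloor$ disjoint windows.
In each of them, the square of the first coordinate exceeds $(2-w/4)\log n$ with probability $n^{-1+w/8+o(1)}$.
Independently, the squares of the other coordinates sum to at least $(w/2)\log n$ with probability tending to one.
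So, with probability tending to one, some window has $|x_t|^2\ge(2+w/4)\log n$.
The filter $a=x_t/|x_t|$ shows that $\widehat\sigma_{\psi_*,m_n}(X_1,\dots,X_n)\ge|x_t|/\psi_*^{-1}(N)$.
Finally, $\psi_*^{-1}(N)\sim\sqrt{2\log n}$, and centering changes the estimator by $o_P(1)$.
\end{proof}

\subsection*{Proof: Regression models (Theorem \ref{thm:reg})}

Almost surely, $\nu=\mu$ is feasible for all large $n$.
Then $\widehat\sigma^{(n)}_{\psi,\mathrm{reg}}\le\widehat\sigma_{\psi,m_n}(X_1,\dots,X_n)$, and the upper bounds follow as in Theorem~\ref{thm:lln}.
For these $n$, every feasible $\nu$ satisfies $|\mu-\nu|\le2r_n\sqrt n$.
Lemma~\ref{lem:lower}, applied with $d^{(n)}=\mu-\nu$ for a minimizing $\nu$, gives the lower bound. \qed

\subsection*{Proof: Optimal factor (Theorem \ref{thm:factor})}

Both lower bounds use two devices.
First, a \emph{random partition of density $q$} is obtained by marking each integer independently with probability $q$ and starting a new block at each mark.
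Second, the total variation distance between $\mathcal N(x,\varepsilon^2\Id)$ and $\mathcal N(x',\varepsilon^2\Id)$ is at most $|x-x'|/\varepsilon$.
Hence, for a standard Gaussian vector $G$ and any Borel set $S\subset\R^n$,
\begin{equation}\label{eq:lip}
x\mapsto P(x+\varepsilon G\in S)\quad\text{is $1/\varepsilon$-Lipschitz.}
\end{equation}

Choose $s<\|g\|_\psi$ and $\varepsilon>0$ such that $A(c_\psi+\varepsilon+\varepsilon\|g\|_\psi)\le s$, and take $\delta$ from Lemma~\ref{lem:compact} for this $\varepsilon$.
Let $G^0$ be a white noise, independent of everything below.
For a sequence $x$, let $F_n(x)$ be the probability that $\widetilde\sigma_n$, applied to the first $n$ terms of $x+\varepsilon G^0$, exceeds $s$.

Starting from $X^0=0$ and $n_0=1$, we construct Bernoulli shifts $X^k$ on a common sequence of seeds, integers $n_k>n_{k-1}$, and numbers $0<h_k\le\delta4^{-k}/n_{k-1}$ such that
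\begin{gather}
\tau(X^k)\le1,\qquad v(X^k)\le v(X^{k-1})+h_k,\qquad\E(X_0^k-X_0^{k-1})^2\le2h_k,\label{eq:ind1}\\
\E F_{n_k}(X^k)>1-1/k.\label{eq:ind2}
\end{gather}
Each step adds new independent coordinates to the seeds.

\emph{The regimes.}
Write $X=X^{k-1}$, and let $G$ be a new white noise.
Since $v(X)\le1$, the map $a\mapsto\ip aX$ extends continuously from $\ell_2(\Z)$ to $L_2$.
The same applies to any process with finite $\tau$, and by Fatou's lemma the definitions of $\tau$ and $\sigma_\psi$ do not change if all $a\in\ell_2(\Z)$ are admitted.

Take $h_k=1/M$ with $M$ a sufficiently large integer.
Split $[0,\pi]$ into $M$ equal intervals.
Let $P_i$ be the orthogonal projection of $\ell_2(\Z)$ onto the sequences whose Fourier transform is supported on the $i$-th interval and its reflection.
These projections commute with the shift, and $P_1+\dots+P_M=\Id$.
With $e_t$ the standard basis, define
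\[
X^{(i)}_t=\ip{(\Id-P_i)e_t}X+\ip{P_ie_t}G,\qquad i=1,\dots,M.
\]
Each $X^{(i)}$ is a centered Bernoulli shift with $\tau(X^{(i)})\le1$.
For a unit vector $a$ in the range of $P_i$, the variable $\ip a{X^{(i)}+\varepsilon G^0}$ has law $\mathcal N(0,1+\varepsilon^2)$.
Hence $\sigma_\psi(X^{(i)}+\varepsilon G^0)>s$.
By the assumption on the estimator, there is $n_k>n_{k-1}$ with
\begin{equation}\label{eq:regime}
\E F_{n_k}(X^{(i)})>1-1/k\qquad\text{for }i=1,\dots,M.
\end{equation}

\emph{Switching between the regimes.}
Take a random partition of density $q$.
Give each block $B$ an independent uniform label $i(B)\in\{1,\dots,M\}$, stored in the seed at its left endpoint.
With $\one_B$ denoting multiplication by the indicator of $B$, set
\[
Q=\sum_B\one_BP_{i(B)}\one_B,\qquad X^k=(\Id-Q)X+QG .
\]
Then $X^k$ is a Bernoulli shift, and $Q$ is independent of $(X,G)$.
We have $0\le Q\le\Id$, so $|(\Id-Q)a|^2+|Qa|^2\le|a|^2$.
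Conditioning on $Q$ thus gives $\tau(X^k)\le1$.
Averaging over the labels gives
\[
\E|Qa|^2\le\E\ip a{Qa}=h_k|a|^2 .
\]
This proves the other two bounds in \eqref{eq:ind1}, since $X_0^k-X_0=\ip{Qe_0}{G-X}$.

Let $B$ be the block containing $1$, and let $i=i(B)$.
The label $i$ is uniform and independent of the partition and of $(X,G)$.
For $t\in B$ we have $Qe_t=\one_BP_ie_t$, and the endpoints of $B$ tend to $-\infty$ and $+\infty$ in probability as $q\to0$.
Hence, for each fixed $t$,
\[
\E(X_t^k-X_t^{(i)})^2\le2\,\E|(Q-P_i)e_t|^2\to0\qquad\text{as }q\to0 .
\]
By \eqref{eq:lip} and \eqref{eq:regime}, inequality \eqref{eq:ind2} holds for sufficiently small $q$.

\emph{The limit.}
By \eqref{eq:ind1}, $X^k$ converges coordinatewise in $L_2$ to a centered Bernoulli shift $X^\infty$ with $\tau(X^\infty)\le1$ and $v(X^\infty)\le\delta$.
Moreover,
\[
\big(\E(X_t^\infty-X_t^k)^2\big)^{1/2}\le\sum_{j>k}\sqrt{2h_j}\le2^{-k}\sqrt{2/n_k}.
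\]
Together with \eqref{eq:lip} and \eqref{eq:ind2}, this shows that $\E F_{n_k}(X^\infty)\to1$.
On the other hand, Lemma~\ref{lem:compact}(ii) gives
$\sigma_\psi(X^\infty+\varepsilon G^0)\le c_\psi+\varepsilon+\varepsilon\|g\|_\psi\le s/A$.
Thus $X^\infty+\varepsilon G^0$ is the required process. \qed

\subsection*{Proof: Confidence intervals (Theorem \ref{thm:ci})}

\begin{proof}[Proof of (i)]
The statement on the length is Theorem~\ref{thm:tau}.
Coverage is trivial if $\tau(X)=0$.
Otherwise, for $\varepsilon\in(0,1)$,
\[
P(\theta\notin I_n)\le P\big(\widehat\tau_n<(1-\varepsilon)\tau(X)\big)+2e^{-(1-\varepsilon)^2z^2/2}.
\]
Let $n\to\infty$ and then $\varepsilon\to0$.
\end{proof}

For part (ii), let $\Theta$ be uniform on $[0,1]$ and independent of everything else.
We write $I_n(y)$ for the interval computed from the first $n$ terms of a sequence $y$.

\begin{lemma}\label{lem:perturb}
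Let $\psi$ and $I_n$ be as in Theorem~\ref{thm:ci}(ii).
Let $X$ be a centered Bernoulli shift with $\tau(X)<\infty$, and let $L,\varepsilon>0$ and $n_0\ge1$.
There are $n>n_0$ and an independent centered Bernoulli shift $Z'$ such that $\tau(Z')<\infty$,
\begin{equation}\label{eq:small}
\sigma_\psi(Z')\le\varepsilon,\qquad\tau_0(Z')\le\varepsilon,\qquad v(Z')\le\varepsilon^2,
\end{equation}
and $P\big(\sqrt n\,|I_n(\Theta+X+Z')|>L\big)>\beta/2$.
\end{lemma}

\begin{proof}
Fix a negative power of two $\gamma\le\beta/32$, and put $R=4L/(\beta\sqrt\gamma)$.

\emph{A random Haar series.}
Let $D$ be a Haar-distributed $2$-adic integer.
The intervals of level $j$ are the sets $\{t,\dots,t+2^j-1\}$ with $t\equiv D\pmod{2^j}$.
They form nested partitions of $\Z$.
For such an interval with $j\ge1$, let $h_{t,j}$ equal $2^{-j/2}$ on its left half, $-2^{-j/2}$ on its right half, and zero elsewhere.
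These Haar functions are orthonormal.
Let $\zeta_{t,j}$, for $t\in\Z$ and $j\ge1$, be iid uniform on $[-1,1]$.
For $\omega\in\{0,1\}^{\mathbb N}$, define the pointwise absolutely convergent series
\[
Z^\omega=R\sum_{j\ge1}\omega_j\sum_{t\equiv D\ (\mathrm{mod}\ 2^j)}\zeta_{t,j}\,h_{t,j}.
\]
Hoeffding's lemma and Bessel's inequality, conditionally on $D$, give $\tau(Z^\omega)\le R$.
The map $D\mapsto D-1$ is ergodic, and so is its product with the shift of an iid sequence, because the latter is mixing.
The process $X+Z^\omega$ is a factor of such a product.
Thus, for every fixed $\omega$, it belongs to $\mathcal E$ and has finite $\tau$.
Validity and Fatou's lemma give
\begin{equation}\label{eq:cover}
\liminf_{n\to\infty}\pi_n(\omega)\ge\beta,\qquad\text{where }\pi_n(\omega)=P\big(\Theta\in I_n(\Theta+X+Z^\omega)\big).
\end{equation}

\emph{The perturbation is small.}
Let the $\omega_j$ now be iid Bernoulli with parameter $p$, and call the resulting stationary process $Z$.
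Then $\tau(Z)\le R$, and Bessel's inequality gives $v(Z)\le pR^2$.
At each level, at most two Haar functions have a nonzero sum over $\{1,\dots,m\}$.
Therefore
\[
|Z_1+\dots+Z_m|\le2R\sum_{j\ge1}\min(2^{j/2},m2^{-j/2})\le14R\sqrt m .
\]
If $\xi$ is centered and $|\xi|\le b$, then $\E e^{\lambda\xi}$ is bounded by both $e^{b|\lambda|}$ and $1+\frac12\lambda^2e^{b|\lambda|}\E\xi^2$.
Use the first bound for $|\lambda|\ge2b/\varepsilon^2$ and the second otherwise.
This shows that $\tau(\xi)\le\varepsilon$ as soon as $\E\xi^2\le\varepsilon^2e^{-2b^2/\varepsilon^2}$.
Hence $\tau_0(Z)\le\varepsilon$ for small $p$.

Take a random partition of density $q$ and iid copies $Z^{[u]}$, $u\in\Z$, of $Z$.
Define the Bernoulli shift $Z'_t=Z^{[u]}_{t-u}$, where $u$ is the left endpoint of the block containing $t$.
Given the partition, a linear statistic of $Z'$ is a sum of independent linear statistics of copies of $Z$.
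Likewise, a partial sum of $Z'$ is a sum of independent partial sums.
Thus
\[
\tau(Z')\le R,\qquad v(Z')\le pR^2,\qquad\tau_0(Z')\le\tau_0(Z).
\]
Since $c_\psi=0$, Lemma~\ref{lem:compact}(ii) applied to the linear statistics of $Z'/R$ gives $\sigma_\psi(Z')\le\varepsilon$ for small $p$.
We fix $p>0$ so that \eqref{eq:small} holds for every $q$.

\emph{The interval is long.}
Let $n=\gamma2^\ell$, and let $\ell\to\infty$.
By \eqref{eq:cover} and dominated convergence,
\begin{equation}\label{eq:cond}
P\big(\Theta\in I_n(\Theta+X+Z)\mid\omega_\ell=1\big)\ge\beta-p^{-1}\,\E\big(\beta-\pi_n(\omega)\big)_+=\beta-o(1).
\end{equation}
Let $T$ be the sum of $X$ and the levels $j<\ell$ of $Z$.
Let $\Delta$ be the value at time $1$ of the levels $j\ge\ell$, so that $|\Delta|\le4R\,2^{-\ell/2}$.
With probability at least $1-2\gamma$, independently of $\omega$, the set $\{1,\dots,n\}$ lies in one interval of level $\ell-1$.
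All Haar functions of level at least $\ell$ are then constant on this set, and the observations equal $\Theta+\Delta+T$.
Conditionally on all variables other than $\Theta$, the laws of $\Theta+\Delta$ and $\Theta$ differ by at most $|\Delta|=o(1)$ in total variation.
With $J=I_n(\Theta+T)$, we conclude that
\begin{align}
P\big(\Theta\in I_n(\Theta+X+Z)\mid\omega_\ell=1\big)&\le P(\Theta-\Delta\in J\mid\omega_\ell=1)+2\gamma+o(1),\label{eq:a}\\
P\big(\sqrt n\,|I_n(\Theta+X+Z)|>L\big)&\ge P(\sqrt n\,|J|>L)-2\gamma-o(1).\label{eq:b}
\end{align}
The interval $J$ depends neither on $\omega_\ell$ nor on the coefficients of level $\ell$.
Suppose that $\omega_\ell=1$, and condition on all variables except those coefficients.
Then $\Delta$ is uniform on an interval of length $2R\,2^{-\ell/2}=2R\sqrt{\gamma/n}$.
Hence
\begin{equation}\label{eq:c}
P(\Theta-\Delta\in J\mid\omega_\ell=1)\le P(\sqrt n\,|J|>L)+\frac L{2R\sqrt\gamma}=P(\sqrt n\,|J|>L)+\frac\beta8 .
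\end{equation}
Combining \eqref{eq:cond}--\eqref{eq:c} gives
\[
P\big(\sqrt n\,|I_n(\Theta+X+Z)|>L\big)\ge\beta-\frac\beta8-4\gamma-o(1)\ge\frac{3\beta}4-o(1).
\]
Fix $\ell$ so large that $n>n_0$ and this probability exceeds $2\beta/3$.
The laws of $(Z_1',\dots,Z_n')$ and $(Z_1,\dots,Z_n)$ differ by at most $nq$ in total variation.
Any $q<\beta/(6n)$ completes the proof.
\end{proof}

\begin{proof}[Proof of (ii) and of the final claim]
Start with a white noise $X^0=G$ and $n_0=1$.
For $k\ge1$, apply Lemma~\ref{lem:perturb} to $X^{k-1}$ with $L=k$ and $\varepsilon=2^{-k}/\sqrt{n_{k-1}}$.
This yields $n_k>n_{k-1}$ and a perturbation $Z^k$, and we set $X^k=X^{k-1}+Z^k$.
The series $X=G+\sum_{k\ge1}Z^k$ converges coordinatewise in $L_2$ and defines a centered Bernoulli shift.
The triangle inequality, independence and Fatou's lemma give
\[
\sigma_\psi(X)\le\|g\|_\psi+1,\qquad\tau_0(X)^2\le1+\sum_{k\ge1}4^{-k}.
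\]
The first $n_k$ terms of $X-X^k$ form a vector of expected length at most $2^{-k}$.
Condition on $\Theta$ and all the $Z^j$, and apply \eqref{eq:lip} to $G$.
This gives
\[
P\big(\sqrt{n_k}\,|I_{n_k}(\Theta+X)|>k\big)\ge\beta/2-2^{-k}.
\]
By the reverse Fatou lemma, some $\theta\in[0,1]$ satisfies
\[
\limsup_{k\to\infty}P\big(\sqrt{n_k}\,|I_{n_k}(\theta+X)|>k\big)\ge\beta/2 ,
\]
which proves (ii).

If $\kappa>0$, then $\sigma_\psi(X)<\infty$ implies $\tau(X)<\infty$ by Proposition~\ref{prop:compare}, and (i) provides the intervals.
If $\kappa=0$, then $\tau(X)<\infty$ implies $\sigma_\psi(X)<\infty$ because $C_\psi<\infty$, and (ii) shows that none exist.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bahadur and Savage(1956)]{bs}
Bahadur, R.~R. and Savage, L.~J. (1956).
The nonexistence of certain statistical procedures in nonparametric problems.
\emph{Annals of Mathematical Statistics}, 27:1115--1122.

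\bibitem[Dembo and Zeitouni(1998)]{dz}
Dembo, A. and Zeitouni, O. (1998).
\emph{Large Deviations Techniques and Applications}. Springer, 2nd edition.

\bibitem[Gy\"orfi et~al.(1998)]{gmy}
Gy\"orfi, L., Morvai, G., and Yakowitz, S.~J. (1998).
Limits to consistent on-line forecasting for ergodic time series.
\emph{IEEE Transactions on Information Theory}, 44:886--892.

\bibitem[Impagliazzo and Kabanets(2010)]{ik}
Impagliazzo, R. and Kabanets, V. (2010).
Constructive proofs of concentration bounds.
In \emph{APPROX--RANDOM 2010}, pages 617--631. Springer.

\bibitem[Khaleghi and Lugosi(2021)]{kl}
Khaleghi, A. and Lugosi, G. (2021).
Inferring the mixing properties of an ergodic process. arXiv:2106.07054.

\bibitem[K\"ohne and Mies(2025)]{km}
K\"ohne, J. and Mies, F. (2025).
At the edge of Donsker's theorem: Asymptotics of multiscale scan statistics. arXiv:2506.05112.

\bibitem[Leskel\"a and Zhukov(2026)]{lz}
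Leskel\"a, L. and Zhukov, M. (2026).
Sharp constants relating the sub-Gaussian norm and the sub-Gaussian parameter.

\bibitem[Liu et~al.(2026)]{lxx}
Liu, J., Xu, M., and Xing, J. (2026).
Estimation of the sub-Gaussian parameter. arXiv:2606.06384.

\bibitem[Mies(2025)]{mies}
Mies, F. (2025).
Empirical Orlicz norms. arXiv preprint, October 2025.

\bibitem[Ornstein and Weiss(2007)]{ow}
Ornstein, D. and Weiss, B. (2007).
Entropy is the only finitely observable invariant.
\emph{Journal of Modern Dynamics}, 1:93--105.

\bibitem[Panconesi and Srinivasan(1997)]{ps}
Panconesi, A. and Srinivasan, A. (1997).
Randomized distributed edge coloring via an extension of the Chernoff--Hoeffding bounds.
\emph{SIAM Journal on Computing}, 26:350--368.

\bibitem[P\"otscher(2002)]{poetscher}
P\"otscher, B.~M. (2002).
Lower risk bounds and properties of confidence sets for ill-posed estimation problems with applications to spectral density and persistence estimation, unit roots, and estimation of long memory parameters.
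\emph{Econometrica}, 70:1035--1065.

\bibitem[Robbins(1970)]{robbins}
Robbins, H. (1970).
Statistical methods related to the law of the iterated logarithm.
\emph{Annals of Mathematical Statistics}, 41:1397--1409.

\bibitem[Ryabko(2012)]{ryabko}
Ryabko, D. (2012).
Testing composite hypotheses about discrete ergodic processes.
\emph{TEST}, 21:317--329.

\bibitem[Shao(2015)]{shao}
Shao, X. (2015).
Self-normalization for time series: A review of recent developments.
\emph{Journal of the American Statistical Association}, 110:1797--1817.

\bibitem[Yao(2026)]{yao}
Yao, S. (2026).
Strongly consistent estimation of the extended $\ell_1$-sum of $\phi$-mixing coefficients from a single trajectory. arXiv:2609.26232.

\end{thebibliography}

\end{document}
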